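\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\RU}{\mathcal{R}^{\mathcal{U}}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Uncomputability of relative entropy maximization and entanglement-assisted capacity in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative entropy of two quantum channels, and the entanglement-assisted capacity of a point-to-point channel, can be approximated to any precision by semidefinite programs [Ko{\ss}mann and Wilde, arXiv:2410.16362]. This paper shows that no method can do the same for the capacity once the receiver also has an input to the channel. We construct a two-parameter family of memoryless channels of one fixed finite size. The sender's classical symbol selects a measurement of a quantum system supplied by the receiver, who learns the outcome. No algorithm, given rational parameters and a precision, approximates the one-way entanglement-assisted capacity of this family. The same holds, again in fixed dimension, for the maximum of a difference of two relative entropies of channel outputs. It also holds for the optimal constant in entropic uncertainty relations with two quantum memories and a publicly announced part of the outcome. The proofs compress the games of $\mathsf{MIP}^*=\mathsf{RE}$ into one linear system in a fixed number of projections, with the game stored in two real parameters.
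\end{abstract}

\tableofcontents

\section{Introduction}

The relative entropy $D(\rho\Vert\sigma)=\tr[\rho(\log\rho-\log\sigma)]$ is the optimal error exponent in asymmetric testing of two quantum states, and many rates in quantum Shannon theory are obtained by optimizing it. For two channels it is defined as~\cite{CMW}
\begin{equation}\label{eq:chan}
D(\cN\Vert\cM)=\sup_{\rho_{AR}}D\big(\cN(\rho_{AR})\Vert\cM(\rho_{AR})\big).
\end{equation}
Building on~\cite{Frenkel,KS}, Ko{\ss}mann and Wilde~\cite{KW} gave semidefinite programs (SDPs) that enclose \eqref{eq:chan} from both sides to any precision. By minimizing over channels $\cM$ that ignore their input, they also obtained an SDP for the entanglement-assisted capacity~\cite{BSST}. They asked which other maximizations of relative entropy can be treated in this way, and they named entropic uncertainty relations as a target.

A natural next case is a channel to which both parties have an input. Alice supplies $A$, Bob supplies $B$, and Bob receives $Z$. The entanglement-assisted capacity from Alice to Bob is then
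\begin{equation}\label{eq:cap}
C_E(\cN)=\sup_{\omega_{UABR}}\big[I(U;ZR)_{\cN(\omega)}-I(U;BR)_\omega\big],
\end{equation}
where $U$ is classical and $R$ is a quantum memory of Bob. This formula was proved by Bennett, Harrow, Leung and Smolin for unitary gates~\cite{BHLS}, and by Childs, Leung and Lo for all bipartite channels~\cite{CLL}. It involves a single use of the channel, but it comes with no bound on the dimension of $R$. An unbounded memory is not in itself an obstacle to computation. The amortized relative entropy of channels also has one, and it was recently shown to be computable~\cite{SS,XF}.

Our main result is that \eqref{eq:cap} is not computable, even for channels of one fixed finite size in which $A$ and $Z$ are classical (Theorem~\ref{thm:cap}). In particular, no effectively generated sequence of SDPs converges to it from above, and no computable bound on the dimension of $R$ guarantees a given precision. We prove the same kind of statement for two small modifications of \eqref{eq:chan}. One subtracts a second relative entropy from the objective (Theorem~\ref{thm:diff}). The other adds a second copy of the objective with its own reference system (Theorem~\ref{thm:unc}). The latter is an uncertainty relation for a measurement whose outcome is partly announced, so the question of~\cite{KW} has a negative answer for this class of relations.

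The source of undecidability is $\mathsf{MIP}^*=\mathsf{RE}$~\cite{JNVWY}, and two obstacles stand in the way of using it. First, its games grow with the Turing machine. We remove this growth by writing the game into the digits of a real number, which a fixed set of operator equations reads and executes. Second, one-way communication has no evident pair of isolated provers, and Bob can always keep a copy of a classical input. We therefore ask Bob for a superposition of a blank and Alice's symbol. The channel checks the coherence of this superposition in a way that leaves an explicit upper bound on \eqref{eq:cap} exactly attainable.

Several undecidability results for capacities are known. They concern channels with memory~\cite{EPG}, multiple-access channels with entangled senders~\cite{LALS}, and zero-error communication with restricted entanglement~\cite{BMZ}. Xiao~\cite{Xiao} showed that the quantum capacity is uncomputable when the dimension is part of the input. Wydaeghe~\cite{Wyd} constructed a Gaussian relay network with a noncomputable capacity. We know of no earlier result for a memoryless two-party channel of fixed finite size. Dimension bounds for quantum auxiliary systems are studied in~\cite{BG,AS}. The closest predecessor of our fixed-size construction is due to Fu, Miller and Slofstra~\cite{FMS}, who proved that membership in a fixed-size set of quantum correlations is undecidable. In their reduction the members correspond to machines that do \emph{not} halt, which is compatible with convergent upper bounds. We need the opposite direction.

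Section~\ref{sec:prelim} fixes notation and states the results that we import. Section~\ref{sec:main} constructs the fixed-size linear system and derives the results on differences of relative entropies and on the capacity. Section~\ref{sec:unc} treats uncertainty relations, and Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

Logarithms are to base two, $h$ is the binary entropy, and $[k]=\{1,\dots,k\}$. All systems in entropic expressions are finite-dimensional. An \emph{involution} is a self-adjoint unitary. We use standard entropy inequalities from~\cite{Tom}, and the Alicki--Fannes inequality~\cite{AF}: conditional entropy is uniformly continuous in trace norm, with a modulus that does not depend on the conditioning system.

A \emph{measurement channel} has a classical input $\alpha$ from Alice and a quantum input $B$ from Bob. It measures $B$ with a POVM that depends on $\alpha$ and hands the outcome $Z$ to Bob. Its \emph{size} consists of the two alphabets and the dimension of $B$. The capacity $C_E$ is the supremum of the rates at which Alice can send a message with vanishing error, using adaptive protocols and unlimited shared entanglement. By~\cite{CLL} (see also~\cite[Eq.~(2)]{HL}) it is given by \eqref{eq:cap}. Since the channel reads $A$ classically, we may take $A$ to be classical in \eqref{eq:cap}.

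A function $F$ of rational instances is \emph{approximable from above} if an algorithm, given an instance, lists rational upper bounds on $F$ whose infimum is $F$. Approximability from below is defined in the same way. An algorithm that computes $F$ to any requested precision yields both. All our reductions turn a Turing machine into an instance and a computable number $\gamma$ such that
\begin{equation}\label{eq:pattern}
F=\gamma\ \text{ if the machine halts},\qquad F<\gamma\ \text{ otherwise}.
\end{equation}
Such an $F$ is not approximable from above, since otherwise the machines that do not halt could be enumerated.

Let $C_{qa}$ be the closure of the set of correlations obtained by local measurements on finite-dimensional bipartite states. We write a correlation as $p(x,y)$, where $x$ and $y$ are \emph{labels}, meaning question--answer pairs. It is \emph{synchronous} if equal questions never receive different answers. Let $\RU$ be the tracial ultrapower of the hyperfinite $\mathrm{II}_1$ factor, with its faithful trace $\tau$. For every nonzero projection $f$, the corner $f\RU f$ is isomorphic to $\RU$.

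\begin{fact}[{\cite[Thm.~3.6]{KPS}}]\label{fact:kps}
A synchronous correlation lies in $C_{qa}$ if and only if $p(x,y)=\tau(P_xP_y)$ for projections $P_x\in\RU$ that sum to $1$ over the answers to each question.
\end{fact}

We describe a synchronous game by its labels, their partition into questions, and its \emph{forbidden pairs} of labels. These include every two distinct labels with the same question. A \emph{perfect strategy} in an algebra is a family of projections $E_r$, one for each label, that sum to $1$ for each question and satisfy $E_rE_{r'}=0$ for forbidden pairs.

\begin{fact}[\cite{JNVWY}, synchronous form]\label{fact:mip}
An algorithm maps each Turing machine to a synchronous game with the following properties. If the machine halts, the game has a perfect strategy in a matrix algebra. Otherwise, every correlation in $C_{qa}$ gives positive probability to some forbidden pair.
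\end{fact}

By Fact~\ref{fact:kps}, in the second case there is no perfect strategy in $\RU$.

\section{Main result: Uncomputability in fixed dimension}\label{sec:main}

\subsection{Preliminary step: one linear system for all games}

Let $\sX=[k]\times\{0,1\}$, and write $i(x)=i$ for $x=(i,a)$. A \emph{linear system} of size $(k,J)$ is a list of functions $c_1,\dots,c_J\colon\sX\to[-1,1]$ with $c_1(i,a)=(-1)^a$. A \emph{solution} is a family of projections $(P_x)_{x\in\sX}$ with
\begin{equation}\label{eq:system}
P_{i,0}+P_{i,1}=1\quad(i\in[k]),\qquad\sum_{x\in\sX}c_j(x)P_x=0\quad(j\in[J]).
\end{equation}
Linear equations in projections were used in~\cite{DPP} to study sets of correlations. We will use the following criterion. Suppose that $p\in C_{qa}$ is synchronous and that
\begin{equation}\label{eq:crit}
\sum_xc_j(x)\,p(x,y)=0\quad\text{for all }j\text{ and }y.
\end{equation}
Then \eqref{eq:system} has a solution in $\RU$. Indeed, the projections given by Fact~\ref{fact:kps} satisfy $\tau[(\sum_xc_j(x)P_x)^2]=0$.

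\begin{theorem}[A universal linear system]\label{thm:universal}
There is a family of linear systems of one fixed size $(k,J)$ whose coefficients are rational affine functions of $(\zeta,\eta)\in[0,1]^2$, and there is an algorithm that maps each Turing machine to a rational pair $(\zeta,\eta)$, such that the following holds. If the machine halts, the system has a solution in a matrix algebra. Otherwise it has no solution in $\RU$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lin} converts polynomial equations in contractions into a linear system whose size depends only on the monomials involved. It therefore suffices to prove the statement for a fixed list of polynomial equations. We store a tape in the digits of a real number, a device familiar from analog computation~\cite{SiSo}.

\emph{The equations.} The unknowns are unitaries $u,s$, projections $p,q,e,d_0,\dots,d_6$, and contractions $z,w,v$. Being unitary and being a projection are polynomial conditions. Define the letters
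\[
(\ell_1,\dots,\ell_6)=(s,\ s^*,\ p,\ 1-p,\ q,\ 1-q).
\]
We require that $s$, $p$ and $q$ commute with $u$ and with $e$, and that
\begin{align}
&\sum_{b=0}^6d_b=1,\qquad zd_b=d_bz,\qquad u^*zu=20z-3\sum_{b=0}^6b\,d_b,\label{eq:read}\\
&d_0w=0,\qquad u^*wu=d_0+\sum_{b=1}^6d_b\,w\,\ell_b,\label{eq:acc}\\
&ze=\zeta e,\qquad v^*v-vv^*=\eta1-eq.\label{eq:par}
\end{align}
Informally, $u$ advances a tape, $z$ holds its unread part, and $d_b$ indicates the current symbol. The operator $w$ multiplies the letters read since the last symbol $0$.

\emph{The parameters.} Take the game of Fact~\ref{fact:mip} and number its labels $r=0,\dots,K-1$. Both $p_r=s^{-r}ps^r$ and $1-p_r=s^{-r}(1-p)s^r$ are words in the letters. List the following words, for every label $r$, every forbidden pair $(r,r')$ and every question $C$:
\begin{equation}\label{eq:words}
q\,p_r(1-q),\qquad q\,p_rp_{r'},\qquad q\prod_{r\in C}(1-p_r).
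\end{equation}
Write each word as a string over $\{1,\dots,6\}$, put a $0$ in front of it, and concatenate the results into one string of length $L$. Let $b_0b_1b_2\cdots$ be the periodic repetition of this string, and put
\[
\zeta_t=3\sum_{n\ge0}b_{t+n}20^{-n-1}\in[0,1],\qquad\text{so that}\qquad\zeta_{t+1}=20\zeta_t-3b_t .
\]
The parameters are the rational numbers $\zeta=\zeta_0$ and $\eta=1/(LK)$.

\emph{The machine halts.} Let $(E_r)$ be a perfect strategy on $\mathbb C^D$. On $\mathbb C^K\otimes\mathbb C^D$, let $s$ be the cyclic shift $\ket r\mapsto\ket{r+1}$, and put $p=\sum_r\proj r\otimes E_r$ and $q=\proj0\otimes1$. Then $p_r$ commutes with $q$, and $qp_r=\proj0\otimes E_r$. Hence all words in \eqref{eq:words} vanish.

Adjoin a factor $\mathbb C^L$. On it, let $u$ be the cyclic shift $\ket t\mapsto\ket{t+1}$, and put
\[
e=\proj0,\qquad z=\sum_t\zeta_t\proj t,\qquad d_b=\sum_{t:\,b_t=b}\proj t .
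\]
Let $w=\sum_t\proj t\otimes w^{(t)}$, where $w^{(t)}$ is the product of the letters strictly between position $t$ and the preceding $0$, read cyclically. If $b_t=0$, then $w^{(t)}$ is a complete word and vanishes. Thus \eqref{eq:read}, \eqref{eq:acc} and the first equation in \eqref{eq:par} hold.

Finally, put $N=LK$ and relabel the basis of $\mathbb C^L\otimes\mathbb C^K$ so that $eq=\proj{N-1}\otimes1$. Then $v=\sum_{n=1}^{N-1}\sqrt{n/N}\,\ket n\!\bra{n-1}$ satisfies the second equation in \eqref{eq:par}.

\emph{The machine does not halt.} Suppose that the equations have a solution in $\RU$. Write $z_t$, $d_{b,t}$ and $w_t$ for the images of $z$, $d_b$ and $w$ under $y\mapsto u^{-t}yu^t$. The letters commute with $u$, so \eqref{eq:read} and \eqref{eq:acc} hold at every time $t$, with the same letters.

We claim that $z_te=\zeta_te$ and $d_{b_t,t}\,e=e$ for all $t\ge0$. The first identity holds for $t=0$. If it holds for $t$, then \eqref{eq:read} gives
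\[
z_{t+1}\,d_{b,t}\,e=(20\zeta_t-3b)\,d_{b,t}\,e=\big(\zeta_{t+1}+3(b_t-b)\big)\,d_{b,t}\,e .
\]
For $b\ne b_t$ the scalar has modulus at least $2$. Since $z_{t+1}$ is a contraction, $d_{b,t}\,e=0$. Hence $d_{b_t,t}\,e=e$ and $z_{t+1}e=\zeta_{t+1}e$, which proves the claim.

Taking adjoints, $e\,d_{b,t}$ equals $e$ for $b=b_t$ and $0$ otherwise. Multiply \eqref{eq:acc} on the left by $e$. If $b_t=0$, we get $ew_t=0$ and $ew_{t+1}=e$. If $b_t\neq0$, we get $ew_{t+1}=ew_t\ell_{b_t}$. Therefore $eW=0$ for every word $W$ in \eqref{eq:words}.

Let $f=eq$. This is a projection, and the trace of \eqref{eq:par} gives $\tau(f)=\eta>0$. As $e$ commutes with all letters, the first words in \eqref{eq:words} give $fp_r=fp_rf$. So $f$ commutes with $p_r$, and $E_r=fp_r$ is a projection in $f\RU f$. The second words give $E_rE_{r'}=0$ for forbidden pairs. In particular, the projections belonging to one question are orthogonal, and the third words show that they sum to $f$. This is a perfect strategy in $f\RU f\cong\RU$, contradicting Fact~\ref{fact:mip}.
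\end{proof}

From now on, $(c_j)$ denotes the family in Theorem~\ref{thm:universal}.

\subsection{Difference of two relative entropies}

Let $\rho_{XR}=\sum_x\proj x\otimes\rho_x$ be a classical--quantum state, with $X=(Q,V)\in[k]\times\{0,1\}$. Let $\beta_j$ be a random sign that is drawn from $X$ alone and has mean $c_j(X)$. Define
\begin{equation}\label{eq:Delta}
\Delta(\rho)=\big[\log k-H(Q|R)\big]+H(V|QR)+\sum_{j=1}^J\big[1-H(\beta_j|R)\big].
\end{equation}
Every term is nonnegative. The first two vanish when the memory knows nothing about the question but determines the answer once the question is given. Ensembles of this kind are familiar from entanglement-assisted zero-error coding~\cite{CLMW}.

If $(P_x)$ solves \eqref{eq:system} on $\mathbb C^D$, then
\begin{equation}\label{eq:honest}
\rho_x=\frac{P_x}{kD}
\end{equation}
satisfies $\Delta(\rho)=0$. Conversely, Lemma~\ref{lem:round} shows that if $\inf_\rho\Delta(\rho)=0$, then \eqref{eq:system} has a solution in $\RU$.

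\begin{theorem}[Difference of two relative entropies]\label{thm:diff}
There are fixed finite alphabets such that
\begin{equation}\label{eq:diff}
\sup_{\rho_{AR}}\Big[D\big(\cN_1(\rho)\Vert\cM_1(\rho)\big)-D\big(\cN_2(\rho)\Vert\cM_2(\rho)\big)\Big]
\end{equation}
is not approximable from above. Here the four channels are classical, with rational transition probabilities on these alphabets, both relative entropies are finite, and $R$ is a quantum reference system.
\end{theorem}

\begin{proof}
The input alphabet is $\sX$. Each channel draws $b\in[J+2]$ uniformly and outputs $b$ together with one more symbol. For $\cN_1$ this symbol is $X$ if $b=1$, and a blank otherwise. For $\cN_2$ it is $\beta_b$ if $b\le J$, and $Q$ otherwise. The channels $\cM_1$ and $\cM_2$ replace each nonblank symbol by a uniform one from the same set. Then $J+2$ times the objective equals
\[
\big[\log2k-H(X|R)\big]-2\big[\log k-H(Q|R)\big]-\sum_j\big[1-H(\beta_j|R)\big]=1-\Delta(\rho).
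\]
By Theorem~\ref{thm:universal}, \eqref{eq:honest} and Lemma~\ref{lem:round}, the supremum satisfies \eqref{eq:pattern} with $\gamma=1/(J+2)$.
\end{proof}

\subsection{Entanglement-assisted capacity}

We now turn \eqref{eq:Delta} into a loss of capacity. Bob's input is meant to be either blank or a copy of Alice's symbol $x=(i,a)$. If it is blank, the channel tells him $i$, which is worth $\log k$ bits only if his memory is independent of $i$. If it is not blank, the channel takes $a$ away from him, which costs nothing only if his memory can restore it. A coherence test forces the memory to be the same in both cases.

Bob's system $B$ has the standard basis $\{\ket\bot\}\cup\{\ket x:x\in\sX\}$. Put
\[
\ket{\psi_{x,\phi}}=\frac{\ket\bot+\phi\ket x}{\sqrt2},\qquad\phi=\pm1 .
\]
Alice's symbol is $\alpha=(x,\phi,m,n)\in\sX\times\{\pm1\}^2\times[k]$. The channel $\cN_{\zeta,\eta}$ selects one of the following $N_0=2+J(1+2k)$ branches uniformly at random and tells Bob which one.
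\begin{itemize}
\item \emph{Test.} Measure $B$ in the basis formed by $\psi_{x,\phi}$, $\psi_{x,-\phi}$ and the vectors $\ket y$ with $y\in\sX\setminus\{x\}$. On the first outcome the test \emph{passes}, and the output is $(i(x),m)$. On the second outcome the output is $i(x)$ and a fair sign. On outcome $y$ it is $i(y)$ and a fair sign.
\end{itemize}
Every other branch measures $B$ in the standard basis and outputs the result $Y$, together with one more symbol.
\begin{itemize}
\item \emph{Padding.} The symbol is $n$ if $Y\ne\bot$, and a blank otherwise.
\item \emph{Equation $j$}, for $j\in[J]$. Draw a sign $\beta_j$ with mean $c_j(x)$. The symbol is $S_j=\beta_j$ if $Y=\bot$, and $S_j=m\beta_j$ otherwise.
\item \emph{Offset $(j,t)$}, for $j\in[J]$ and $t\in\sX$. The symbol is $m\beta$, where the sign $\beta$ has mean $c_j(t)$ if $x\ne t$, and mean $0$ if $x=t$.
\end{itemize}
The padding and offset branches make our upper bound independent of the input distribution. The size of $\cN_{\zeta,\eta}$ is fixed, and the entries of its POVM elements are rational affine functions of $(\zeta,\eta)$. With $\kappa(c)=1-h\big(\tfrac{1+c}2\big)$, define the computable number
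\begin{equation}\label{eq:gamma}
\gamma=\frac1{N_0}\Big(1+\log k+\sum_{j\in[J]}\sum_{t\in\sX}\kappa(c_j(t))\Big).
\end{equation}

\begin{theorem}[Uncomputability of the entanglement-assisted capacity]\label{thm:cap}
Let $(\zeta,\eta)$ be the rational pair that Theorem~\ref{thm:universal} assigns to a Turing machine. Then $C_E(\cN_{\zeta,\eta})=\gamma$ if the machine halts, and $C_E(\cN_{\zeta,\eta})<\gamma$ otherwise. Consequently, $C_E$ is not approximable from above on this family of measurement channels of fixed size.
\end{theorem}

\begin{proof}
Fix a state $\omega_{UABR}$ with $U$ and $A$ classical, and let $X=(Q,V)$ be the first component of $A$. For a branch $b$ with output $Z_b$, put
\[
G_b=I(U;Z_bR)-I(U;BR).
\]
The branch is independent of the input and is revealed to Bob, so the objective in \eqref{eq:cap} equals $\sum_bG_b/N_0$.

\emph{Upper bound.} Expressions that involve $Y$ refer to the state in which $B$ has been measured in the standard basis. By data processing,
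\begin{equation}\label{eq:dp}
I(U;YR)\le I(U;BR).
\end{equation}
Let $\theta=\Pr[Y=\bot]$. Put $\tilde Q=Q$ if $Y=\bot$, and $\tilde Q=i(Y)$ otherwise. Let $\delta_0$ be the probability that the test does not pass, and define
\begin{align*}
\delta_1&=\theta\log k-H(\tilde Q|YR),&\delta_2&=I(U;Y|\tilde QR),\\
\delta_3&=\sum_j\big[1-H(S_j|YR)\big],&\delta_4&=H(S_1|UYR).
\end{align*}
These numbers are nonnegative. For $\delta_1$, note that $\tilde Q$ is a function of $Y$ unless $Y=\bot$.

Write $(Q',M')$ for the output of the test branch. The vectors $\psi_{x,\pm1}$ span the same plane as $\ket\bot$ and $\ket x$. Hence $Q'$ and $\tilde Q$ are produced by the same POVM, and $UQ'R$ has the same state as $U\tilde QR$. The chain rule and \eqref{eq:dp} give
\begin{align*}
I(U;Q'R)&=I(U;YR)+I(U;\tilde Q|YR)-I(U;Y|\tilde QR)\\
&\le I(U;BR)+\theta\log k-\delta_1-\delta_2 .
\end{align*}
When the test does not pass, $M'$ is an independent fair sign. Conditioning on whether it passes shows that $H(M'|UQ'R)\ge\delta_0$, so $I(U;M'|Q'R)\le1-\delta_0$. Therefore
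\begin{equation}\label{eq:test}
G_{\rm test}\le1+\theta\log k-\delta_0-\delta_1-\delta_2 .
\end{equation}

In any other branch, with additional symbol $S$, inequality \eqref{eq:dp} gives
\begin{equation}\label{eq:other}
G_b\le H(S|YR)-H(S|UYR).
\end{equation}
For the padding branch this is at most $(1-\theta)\log k$. In the remaining branches we bound $H(S|UYR)$ from below by $H(S|UAYR)$, which is the average entropy of the freshly drawn sign. This yields
\[
G_{{\rm eq}\,j}\le\mathbb E\,\kappa(c_j(X))-\big[1-H(S_j|YR)\big],\qquad
G_{{\rm off}\,(j,t)}\le\Pr[X\ne t]\,\kappa(c_j(t)).
\]
For $j=1$ we have $\kappa(c_1(X))=1$, so the term $H(S_1|UYR)$ in \eqref{eq:other} has not been used. We may thus subtract $\delta_4$ from the bound on $G_{{\rm eq}\,1}$. Since
\[
\mathbb E\,\kappa(c_j(X))+\sum_t\Pr[X\ne t]\,\kappa(c_j(t))=\sum_t\kappa(c_j(t)),
\]
summing over all branches gives
\begin{equation}\label{eq:total}
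\sum_bG_b\le N_0\gamma-(\delta_0+\delta_1+\delta_2+\delta_3+\delta_4).
\end{equation}
In particular, $C_E\le\gamma$.

\emph{The machine halts.} Let $XR$ be in the state \eqref{eq:honest}. Let $\phi$, $m$ and $n$ be uniform and independent of each other and of $XR$. Prepare $B$ in the state $\psi_{X,\phi}$, and take $U=(X,m,n)$.

The sign $\phi$ is not part of $U$, so $B$ is diagonal in the state of $UBR$, and \eqref{eq:dp} is an equality. Moreover, $Y$ equals $\bot$ or $X$ according to an independent fair coin. The test always passes and outputs $(Q,m)$. Since $\Delta(\rho)=0$, we have $H(X|QR)=0$ and $H(X|R)=\log k$. Hence
\[
G_{\rm test}=\big[1+H(X)\big]-\big[H(X)-\tfrac12\log k\big]=1+\tfrac12\log k .
\]
The padding branch contributes $\frac12\log k$.

In each equation and offset branch, $H(S|YR)=1$. This is because $S$ is masked by $m$, except when $Y=\bot$ in an equation branch, where it follows from $H(\beta_j|R)=1$. Also $H(S|UYR)$ equals the average entropy of the fresh sign, because $U$ contains $X$ and $m$. So these branches attain their bounds, and $\sum_bG_b=N_0\gamma$.

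\emph{The machine does not halt.} Suppose that $C_E=\gamma$. By \eqref{eq:total}, there is a sequence of states $\omega$ along which $\delta_0,\dots,\delta_4$ all tend to zero.

Let $\omega'$ be obtained from $\omega$ by discarding $B$ and preparing it again in the state $\psi_{X,\phi}$. Let $\Pi$ be the projection on $AB$ that corresponds to passing the test. The gentle measurement lemma gives $\Vert\omega-\Pi\omega\Pi\Vert_1\le2\sqrt{\delta_0}$. The replacement channel fixes $\Pi\omega\Pi$, so $\Vert\omega-\omega'\Vert_1\le4\sqrt{\delta_0}$.

Each of $\delta_1,\dots,\delta_4$ is a fixed linear combination of a constant, the probability $\theta$, and conditional entropies of variables with fixed alphabets. By the Alicki--Fannes inequality, their values $\delta_1',\dots,\delta_4'$ at $\omega'$ also tend to zero.

In $\omega'$, the variable $Y$ equals $\bot$ or $X$ according to a fair coin that is independent of $UAR$. Also $\tilde Q=Q$ and $\beta_1=(-1)^V$. Therefore
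\begin{align*}
2\delta_1'&=\log k-H(Q|R),&2\delta_2'&=I(U;V|QR),\\
2\delta_3'&\ge\sum_j\big[1-H(\beta_j|R)\big],&2\delta_4'&\ge H(V|UR).
\end{align*}
Since $H(V|QR)\le I(U;V|QR)+H(V|UR)$, we obtain
\[
\Delta(\omega'_{XR})\le2(\delta_1'+\delta_2'+\delta_3'+\delta_4')\longrightarrow0 .
\]
By Lemma~\ref{lem:round}, the system \eqref{eq:system} has a solution in $\RU$. This contradicts Theorem~\ref{thm:universal}.
\end{proof}

\begin{corollary}[No computable dimension bound]
There is no computable function $g$ with the following property: for all rational $(\zeta,\eta)\in[0,1]^2$ and all integers $l\ge1$, restricting \eqref{eq:cap} to $\dim R\le g(l)$ lowers its value for $\cN_{\zeta,\eta}$ by at most $1/l$.
\end{corollary}

\begin{proof}
The objective in \eqref{eq:cap} equals $F(\omega_{ABR})-\sum_u\Pr[U=u]\,F(\omega^u_{ABR})$, where $F=H(ZR)-H(BR)$. By Carath\'eodory's theorem, $(\dim ABR)^2+1$ values of $U$ suffice. The restricted problem is therefore the maximization of a computable function over an explicit compact set, and it can be solved to any precision. Such a $g$ would make $C_E$ computable on the family.
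\end{proof}

\subsection{Discussion}

Enumerating states gives lower bounds that converge to \eqref{eq:diff} and to \eqref{eq:cap}. Of the two families of bounds in~\cite{KW}, it is thus the upper bounds that have no counterpart here.

Bob's quantum input is essential. If all POVMs of a measurement channel are diagonal in one basis, with outcome $Y$, then the objective in \eqref{eq:cap} is at most $I(U;Z|YR)\le H(Z|Y)-H(Z|AY)$. The capacity is then the largest Shannon capacity among the finitely many values of $Y$. In $\cN_{\zeta,\eta}$, only the test branch fails to be diagonal.

Formula \eqref{eq:cap} does not involve any output on Alice's side. Theorem~\ref{thm:cap} therefore remains true if Alice receives feedback, or even the whole environment of the channel.

\section{Application to entropic uncertainty relations}\label{sec:unc}

Consider a measurement $\Lambda$ on a system $A$ whose outcome consists of a public part $Q$ and a secret bit $V$. Two parties with quantum memories $B$ and $C$ learn $Q$ and try to predict $V$, as in~\cite{BCCRR,TFKW}. Here the distribution of $Q$ may depend on the state, as it does under sifting in key distribution. The optimal constant in the corresponding uncertainty relation is
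\begin{equation}\label{eq:q}
q(\Lambda)=\inf_{\rho_{ABC}}\big[H(V|QB)+H(V|QC)\big].
\end{equation}
Let $\cN$ be the channel that performs $\Lambda$, and let $\cM$ perform $\Lambda$ and then replace $V$ by a fair bit. Then $H(V|QB)=1-D(\cN(\rho_{AB})\Vert\cM(\rho_{AB}))$. With one memory, the optimal constant is therefore $1-D(\cN\Vert\cM)$, which the SDPs of~\cite{KW} compute. With two memories, $2-q(\Lambda)$ is the maximum of the same objective summed over two separate reference systems.

\begin{theorem}[Uncomputability of optimal uncertainty relations]\label{thm:unc}
There are a fixed dimension and a fixed outcome set such that $q(\Lambda)$ is not approximable from below on measurements of this size with rational entries. Deciding whether $q(\Lambda)>0$ for these measurements is undecidable.
\end{theorem}

\begin{proof}
Let $A=\mathbb C^{\sX}$. Let $\Pi$ be the orthogonal projection onto the vectors $(\psi_x)$ for which $\psi_{i,0}+\psi_{i,1}$ does not depend on $i$ and $\sum_xc_j(x)\psi_x=0$ for all $j$. It has rational entries and can be computed from $(\zeta,\eta)$. Define
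\[
\Lambda_{i,a}=\Pi\proj{i,a}\Pi\quad(i\in[k]),\qquad\Lambda_{0,a}=\tfrac12(1-\Pi).
\]
We show that $q(\Lambda)=0$ if and only if the machine halts. This gives \eqref{eq:pattern} for $F=-q$ and proves both claims.

Suppose that the machine halts, and let $(P_x)$ solve \eqref{eq:system} on $\mathbb C^D$. Let $\Phi_{BC}$ be the standard maximally entangled state. The unit vector $k^{-1/2}\sum_x\ket x\otimes(P_x\otimes1)\ket\Phi$ is fixed by $\Pi$. Given $Q=i$, the measurements $(P_{i,a})_a$ on $B$ and $(P_{i,a}^T)_a$ on $C$ both return $V$. Hence $q(\Lambda)=0$.

Conversely, take a sequence of states along which both entropies in \eqref{eq:q} tend to zero. By enlarging $C$, we may assume that these are pure states $\Psi$. Put $\psi_x=(\bra x\Pi\otimes1)\ket\Psi$, a vector on $BC$. Since $\Pr[Q=0]\le H(V|QB)$, we have $\sum_x\Vert\psi_x\Vert^2\to1$.

The optimal probability of guessing $V$ from $QB$ is at least $2^{-H(V|QB)}$, and for a bit it is attained by projective measurements. The same holds for $C$. So there are projective measurements $(D_{i,a})_a$ on $B$ and $(D'_{i,a})_a$ on $C$ with
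\[
\Vert(1-D_x)\psi_x\Vert\to0,\qquad\Vert(1-D'_x)\psi_x\Vert\to0 .
\]
The vector $\xi=\psi_{i,0}+\psi_{i,1}$ does not depend on $i$. It satisfies $D_x\xi-\psi_x\to0$ and $D'_x\xi-\psi_x\to0$, and hence $k\Vert\xi\Vert^2\to1$. Measuring the normalized vector $\xi$ thus gives correlations equal to $k\langle\psi_x|\psi_y\rangle+o(1)$.

Any limit point of these correlations lies in $C_{qa}$. It is synchronous, because $D_{i,0}\xi$ and $D_{i,1}\xi$ are orthogonal. It satisfies \eqref{eq:crit}, because $\sum_xc_j(x)\psi_x=0$. So \eqref{eq:system} has a solution in $\RU$, and the machine halts by Theorem~\ref{thm:universal}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The relative entropy of channels lies close to the boundary of what can be computed. Subtracting a second relative entropy, or adding one with a separate reference system, makes the maximization uncomputable in fixed dimension. The same happens to the entanglement-assisted capacity when the receiver is given a quantum input, although this capacity has an exact single-letter formula.

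Our results concern algorithms that take the channel and the precision as input. They do not exhibit one channel whose capacity is a noncomputable number, and it would be interesting to find such a channel. The fixed sizes are large, and we have not tried to reduce them. In particular, the case in which Bob's input is a qubit is open. Finally, Theorem~\ref{thm:unc} uses an announcement that depends on the state. It does not decide whether the optimal constant for two orthonormal bases with quantum memories is computable.

\appendix[Technical lemmas]
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first lemma uses block unitaries to linearize products, in the spirit of the trick described in~\cite{Pisier}.

\begin{lemma}\label{lem:lin}
Consider finitely many polynomial equations in finitely many contractions and their adjoints. Suppose that the coefficients are rational affine functions of $(\zeta,\eta)\in[0,1]^2$. Then there is a linear system \eqref{eq:system}, of a size independent of $(\zeta,\eta)$ and with coefficients of the same kind, such that:
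\begin{enumerate}
\item a matrix solution of the polynomial equations gives a matrix solution of the linear system;
\item a solution of the linear system in $\RU$ gives a solution of the polynomial equations in $\RU$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to unitaries.} Every matrix contraction is the mean of two unitaries, and every such mean is a contraction. Substitute such a mean for each unknown and expand. Introduce a unitary unknown for the empty word, for each unitary and its adjoint, and for each prefix of a word that occurs. The equations then take three forms: one unknown equals $1$; product equations $gh=f$, which also identify the adjoints; and homogeneous real linear equations. Only the last kind depends on $(\zeta,\eta)$.

\emph{Two elementary conditions.} Involutions and projections are affine functions of each other, so we may use both as unknowns. Projections that sum to $1$ are mutually orthogonal. Hence, for involutions $O_1,O_2,O_3$, the condition $O_1O_2=O_2O_1=O_3$ holds exactly when there are projections $F_{ab}$, with $a,b=\pm1$, such that
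\[
\sum F_{ab}=1,\qquad O_1=\sum aF_{ab},\qquad O_2=\sum bF_{ab},\qquad O_3=\sum abF_{ab}.
\]
Also, $O_1O_2=-O_2O_1$ holds exactly when $(3O_1+4O_2)/5$ is an involution. With auxiliary unknowns, linear equations can thus impose commutation and anticommutation, and they can name the product of two commuting involutions.

\emph{Encoding the unitaries.} Introduce involutions $X_1,Z_1,X_2,Z_2$ with the commutation and anticommutation relations of the Pauli operators on two qubits. They factor the ambient algebra as $M_2\otimes M_2\otimes\mathcal A_0$, where $\mathcal A_0$ is their relative commutant. For each unitary unknown $g$, introduce an involution $\hat g$ that anticommutes with $Z_1$ and commutes with $X_2$ and $Z_2$. Such involutions are exactly the operators
\[
\hat g=\ket0\!\bra1\otimes1\otimes g+\ket1\!\bra0\otimes1\otimes g^*
\]
with $g\in\mathcal A_0$ unitary. The equation $g=1$ becomes $\hat g=X_1$. A real linear equation among the $g$ becomes the same equation among the $\hat g$.

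For a product equation $gh=f$, consider
\[
W=\frac15\begin{pmatrix}3&4h\\4g&-3f\end{pmatrix}\in M_2\otimes\mathcal A_0 .
\]
If $gh=f$, then $W$ is a product of three unitaries: $\operatorname{diag}(1,g)$, a scalar orthogonal matrix, and $\operatorname{diag}(1,h)$. Conversely, $WW^*=1$ implies $g^*=hf^*$, that is, $gh=f$. So $gh=f$ holds exactly when $\hat W=\ket0\!\bra1\otimes W+\ket1\!\bra0\otimes W^*$ is an involution. Comparing blocks gives
\[
10\hat W=3(1+Z_2)X_1-3(1-Z_2)\hat f+4(1+Z_1Z_2)X_2\hat h+4(1-Z_1Z_2)X_2\hat g .
\]
Each term on the right is built from products of two commuting involutions. For example, $Z_1Z_2$ commutes with $X_2\hat h$. Thus the product equation is expressed by linear equations as well.

\emph{Normal form.} Call the projections $P_{i,0}$ and their complements $P_{i,1}$. Make all equations homogeneous by using $1=P_{1,0}+P_{1,1}$. For each $i$, add a new index $i'$ and the equation $P_{i',0}=P_{i,1}$. Then $\sum_{i,a}(-1)^aP_{i,a}=0$ holds automatically, and we list it as the first equation. Finally, multiply the other equations by a fixed small rational number so that their coefficients lie in $[-1,1]$.

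A solution of the polynomial equations on $\mathbb C^D$ gives a solution of this system on $\mathbb C^4\otimes\mathbb C^D$. A solution of this system in $\RU$ gives one of the polynomial equations in $\mathcal A_0\subseteq\RU$.
\end{proof}

\begin{lemma}\label{lem:round}
If the infimum of \eqref{eq:Delta} over all classical--quantum states with finite-dimensional $R$ is zero, then \eqref{eq:system} has a solution in $\RU$.
\end{lemma}

\begin{proof}
Take a sequence of states with $\Delta\to0$. Put $\rho_R=\sum_x\rho_x$ and $\sigma_i=k(\rho_{i,0}+\rho_{i,1})$. The bracketed terms in \eqref{eq:Delta} are relative entropies to the product of a uniform distribution with $\rho_R$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:pinsker}
\Vert\sigma_i-\rho_R\Vert_1\to0,\qquad\Big\Vert\sum_xc_j(x)\rho_x\Big\Vert_1\to0 .
\end{equation}
The probability of guessing $V$ from $QR$ is at least $2^{-H(V|QR)}$. So there are measurements $(D_{i,a})_a$ on $R$ with
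\begin{equation}\label{eq:guess}
\sum_{i,a}\tr[\rho_{i,a}D_{i,1-a}]\to0 .
\end{equation}

Let $\ket\Gamma=\sum_t\ket t\ket t$ on $R'R$, where $R'\cong R$. Put $\xi=(1\otimes\rho_R^{1/2})\ket\Gamma$ and $\xi_i=(1\otimes\sigma_i^{1/2})\ket\Gamma$. By the Powers--St{\o}rmer inequality,
\[
\Vert\xi_i-\xi\Vert^2\le\Vert\sigma_i-\rho_R\Vert_1\to0 .
\]
Define $E_{i,a}=(k\,\sigma_i^{-1/2}\rho_{i,a}\sigma_i^{-1/2})^T$ on $R'$, with inverses taken on the support, and complete each pair to a POVM on the kernel. For $x=(i,a)$ we have $\bra{\xi_i}E_x\otimes D_y\ket{\xi_i}=k\tr[\rho_xD_y]$, and hence
\[
\bra\xi E_x\otimes D_y\ket\xi=k\tr[\rho_xD_y]+o(1).
\]
Any limit point of these correlations lies in $C_{qa}$. It is synchronous by \eqref{eq:guess}, and it satisfies \eqref{eq:crit} by \eqref{eq:pinsker}. This gives a solution in $\RU$.
\end{proof}

\end{document}
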